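# Dual Principal Component Pursuit Without a Dominant Hyperplane

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) fits a hyperplane to data by $\ell_1$ minimization on the sphere. For data in a general union of hyperplanes, the known guarantees that a global minimizer is a true normal vector require one hyperplane to dominate the others. We replace dominance by a spectral condition. If the Gram matrix of the unit normals has norm less than $2$, then every global minimizer of the continuous DPCP problem is a normal, whatever the cluster sizes. The constant $2$ is optimal for every number $n\ge3$ of hyperplanes. The result transfers to finite data with outliers, and shows that sequential DPCP recovers the entire arrangement even when all clusters have the same size. For $n\sim\delta D$ random hyperplanes of $\mathbb R^D$, one of which has $r\ge1$ times as many points as each of the others, we prove that the exact threshold for recovery is $r=\frac12+\sqrt\delta$. The conditions of Tsakiris and Vidal and of Lerman and Zhang need $r$ of order $n$ in this setting.

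## 1. Introduction

**Hyperplane Clustering.** In hyperplane clustering one observes points lying in an unknown union $\mathcal H_1\cup\dots\cup\mathcal H_n$ of hyperplanes of $\mathbb R^D$. The task is to find the unit normals $b_1,\dots,b_n$ and the membership of each point. A natural strategy is to find one hyperplane, delete its points, and repeat. This calls for an estimator that returns one of the true hyperplanes and not a compromise between several of them.

**DPCP.** Given a data matrix $\mathcal X$ with unit columns, DPCP (Tsakiris and Vidal, 2018) solves
$$\min_{b\in\mathbb S^{D-1}}\ \|\mathcal X^\top b\|_1, \tag{1}$$
a problem that goes back to Späth and Watson (1987). Suppose that $\mathcal H_i$ contains $N_i$ well-distributed points. The main theorem of Tsakiris and Vidal (2017) says that $\pm b_1$ is the only solution of (1) when $N_1$ is large compared with all the other $N_i$ together. They observe that this hypothesis is stronger than necessary, and they leave the improvement of their argument as an open problem.

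**Contributions.** We show that separation of the hyperplanes can take the place of dominance.

- We give a spectral condition under which all global minimizers are normals, for the continuous problem (Theorem 1) and for (1) (Theorem 5). It holds for all weights when the Gram matrix of the normals has norm below $2$. This constant is optimal (Theorem 2).
- For arrangements without any separation we weaken the earlier dominance conditions (Theorem 3). As a result, Theorem 5 contains the main theorem of Tsakiris and Vidal (2017).
- We find the exact phase transition for random arrangements (Theorem 4), and we prove that sequential DPCP recovers all hyperplanes from balanced random samples (Theorem 6).

The main new tool is an inequality that compares the objective at an arbitrary point with a weighted average of its values at the normals (Lemma 7). All results concern global minimizers for noiseless inliers. We do not analyze numerical solvers for (1).

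**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and spectral norms. We set $\widehat w=w/\|w\|$, $\widehat 0=0$ and $\operatorname{Sign}(0)=0$. The Gram matrix is $G=[b_i^\top b_j]$, so $\|G\|=\|\sum_i b_ib_i^\top\|$. The principal angle $\theta_{ij}\in[0,\pi/2]$ is given by $\cos\theta_{ij}=|G_{ij}|$. Likewise, $\theta_i$ is the principal angle between $b_i$ and a variable unit vector $b$. The orthogonal projection onto $\mathcal H_i$ is $\pi_i$. The letter $C$ denotes absolute constants.

**Paper Organization.** Earlier guarantees are reviewed in §2. The results are stated and discussed in §3 and proved in §4.

## 2. Prior Art

When each cluster is replaced by the uniform measure on the unit sphere of its hyperplane, (1) becomes the *continuous problem*
$$\min_{b\in\mathbb S^{D-1}}\ \mathcal J(b):=\sum_{i=1}^nN_i\sin\theta_i. \tag{2}$$

**The dominance condition of Tsakiris and Vidal.** Let $Q=[N_iN_j\cos\theta_{ij}]_{i,j>1}$ and
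$$\alpha=\mathcal J(b_1)-\sqrt{\operatorname{Trace}Q-\|Q\|},\qquad \beta=\sqrt{\mathbf 1^\top Q\mathbf 1},\qquad \gamma=\min_{i>1}\mathcal J(b_i)-\mathcal J(b_1).$$
Theorem 4 of Tsakiris and Vidal (2017) states that all minimizers of (2) are normals if
$$N_1>\sqrt{\alpha^2+\beta^2}, \tag{3}$$
and that they equal $\pm b_1$ if also $\gamma>0$. Their Theorem 6 is the same statement for (1), with $\gamma$ decreased and with $\alpha$ and $\beta$ each increased by at least $c^{-1}\sum_i\epsilon_iN_i$. The quantities $c$ and $\epsilon_i$ are recalled in §3. We will use their Lemma 13, which gives
$$\sum_{i>1}N_i\sin\theta_i\ge\mathcal J(b_1)-\alpha\qquad\text{for all }b\in\mathbb S^{D-1}. \tag{4}$$
Condition (3) never holds for equal weights. For a nearly orthogonal arrangement with $N_2=\dots=N_n$, it requires $N_1/N_2$ to be of order $n$.

**Other dominance conditions.** Lerman and Zhang (2014) study $\ell_p$ fitting, $0<p\le1$, for subspaces of any common dimension with uniform outliers. They recover the first subspace from large samples under the majority condition, which in our notation is $N_1>\sum_{i>1}N_i$. Zhu et al. (2018) give a probabilistic analysis of DPCP for a single subspace. Ding et al. (2021) treat unions of hyperplanes. They give geometric and probabilistic conditions under which the solution of (1) is the normal of a *geometrically dominant* hyperplane, a notion that takes the distribution of the points into account. They also prove local linear convergence of a subgradient method. Each of these guarantees singles out one dominant subspace.

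**Results without dominance.** Problem (2) is a Fermat–Torricelli problem in projective space, and a weighted case of the flag median of Mankovich et al. (2022). Tsakiris and Vidal (2017) solve it for two hyperplanes and for orthogonal hyperplanes. They also identify a transition at $60^\circ$ for three equiangular hyperplanes of equal weight. The closest result to ours is due to Tsakiris and Xu (2021) and concerns $n=3$ with equal weights. It says that all minimizers are normals if the three angles are at least $60^\circ$ and not all equal to $60^\circ$, or if $G_{12}G_{13}G_{23}<0$. We know of no earlier result of this kind for non-orthogonal arrangements with general $n$.

## 3. Theoretical Contributions

### 3.1 Data model

Let $D\ge3$, and let $\mathcal H_1,\dots,\mathcal H_n$ be distinct hyperplanes. The data $\mathcal X$ consist of clusters $\mathcal X_i\subset\mathcal H_i\cap\mathbb S^{D-1}$ of sizes $N_1\ge\dots\ge N_n>0$, together with a set $\mathcal X_0\subset\mathbb S^{D-1}$ of $N_0\ge0$ outliers. Put $N=\sum_{i=0}^nN_i$, $\mathcal H_0=\mathbb R^D$ and $\pi_0=I$.

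Let $c$ and $c_0$ be the mean absolute values of a coordinate on $\mathbb S^{D-2}$ and $\mathbb S^{D-1}$ respectively, and set $c_i=c$ for $i\ge1$. We call the data *uniformly sampled* if the points are independent and those of $\mathcal X_i$ are uniform on $\mathcal H_i\cap\mathbb S^{D-1}$, for $0\le i\le n$. In that case $\mathbb E\|\mathcal X^\top b\|_1=c\mathcal J(b)+c_0N_0$ on the sphere.

### 3.2 Theoretical analysis of the continuous problem

In this subsection the weights may be any positive reals. Define
$$\mathcal J_0=\min_{i\in[n]}\mathcal J(b_i),\qquad \gamma_i=\mathcal J(b_i)-\mathcal J_0,\qquad \sigma=\Big\|\sum_{i=1}^n\frac{N_i}{N_i+\gamma_i}\,b_ib_i^\top\Big\|.$$
These are explicit functions of $G$ and the weights, and $\sigma\le\|G\|$ always holds.

**Theorem 1.** *For every $b\in\mathbb S^{D-1}$,*
$$\mathcal J(b)-\mathcal J_0\ \ge\ \min_{i\in[n]}\Big[(1-\sin\theta_i)\gamma_i+\Big(1-\frac\sigma2\Big)(N_i+\gamma_i)\sin\theta_i\Big]. \tag{5}$$
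*If $\sigma<2$, the set of global minimizers of (2) is exactly $\{\pm b_i:\gamma_i=0\}$. In particular, if $\|G\|<2$, this holds for every choice of weights.*

So when $\sigma<2$, the vector $\pm b_1$ is the unique minimizer if and only if $\gamma>0$, and (3) is not needed. Dominance still helps, because large gaps $\gamma_i$ make $\sigma$ small.

The condition $\|G\|<2$ holds for any two hyperplanes and for orthogonal hyperplanes. More generally, it holds whenever $\sum_{j\ne i}\cos\theta_{ij}<1$ for all $i$. For $n=3$ it holds whenever
$$\theta_{12}+\theta_{13}+\theta_{23}>\pi .$$
Indeed, $\|G\|\le\|[\cos\theta_{ij}]\|$, and the leading principal minors of $2I-[\cos\theta_{ij}]$ are
$$1,\qquad \sin^2\theta_{12},\qquad \sin^2\theta_{12}\sin^2\theta_{13}-(\cos\theta_{23}+\cos\theta_{12}\cos\theta_{13})^2 .$$
The last is positive exactly when $\cos\theta_{23}<\cos(\pi-\theta_{12}-\theta_{13})$. Theorem 1 therefore extends the $60^\circ$ condition of Tsakiris and Xu to more triangles, to all weights and to all $n$.

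The next result shows that the constant is optimal. It also shows that $\sigma<2$ is almost necessary for every nearly orthogonal arrangement.

**Theorem 2.**

1. *Let $3\le n\le D$, let the weights be equal, and let $G_{ij}=\rho\in[0,1)$ for $i\ne j$, so that $\sigma=\|G\|=1+(n-1)\rho$. If $\sigma=2$, then (2) has a global minimizer that is not a normal. If $\sigma>2$, then no normal is a global minimizer.*
2. *For any arrangement and any weights, let $\omega=\max_i\sum_{j\ne i}(1-\sin\theta_{ij})$. If some normal is a global minimizer of (2), then $(1-\omega)\sigma<2$.*

The transition at $60^\circ$ is thus the case $n=3$ of a transition at $\cos\theta=1/(n-1)$.

When the hyperplanes are not separated, some dominance is needed in general, but less than was previously assumed.

**Theorem 3.** *Let $n\ge2$. Let $\lambda_1,\lambda_2$ be the two largest eigenvalues of $\sum_{i>1}N_ib_ib_i^\top$, and put $\tau=\min\{\beta,\lambda_1+\lambda_2\}$. Then for every $b\in\mathbb S^{D-1}$,*
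$$\mathcal J(b)-\mathcal J(b_1)\ge(N_1-\tau)\sin\theta_1 .$$
*In particular, $\pm b_1$ is the unique global minimizer of (2) if $N_1>\tau$.*

Hence $\alpha$ can be deleted from (3), and $\gamma>0$ then follows automatically. The majority condition also implies $N_1>\tau$, because $\sum_{i>1}N_i$ is the sum of *all* eigenvalues of the same matrix.

For random arrangements we can locate the threshold exactly.

**Theorem 4.** *Fix $\delta>0$ and $r\ge1$. Let $b_1,\dots,b_n$ be independent and uniform on $\mathbb S^{D-1}$, where $D\to\infty$ and $n/D\to\delta$. Let $N_2=\dots=N_n$ and $N_1=rN_2$. There is $\kappa=\kappa(r,\delta)>0$ such that the following hold with probability tending to one.*

1. *If $r>\frac12+\sqrt\delta$, then for every $b\in\mathbb S^{D-1}$ there is $i\in[n]$ with $N_i=N_1$ and*
$$\mathcal J(b)\ge\mathcal J(b_i)+\kappa N_2\sin\theta_i .$$
*So every global minimizer of (2) is a normal, and it is $\pm b_1$ if $r>1$.*
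2. *If $r<\frac12+\sqrt\delta$, then $\min\mathcal J\le\mathcal J_0-\kappa N_2$. So no normal is a global minimizer.*

For equal weights, the transition occurs at $n\sim D/4$ hyperplanes. For $n=D$, any ratio $r>3/2$ suffices, whereas (3) and the majority condition need $r\ge(1-o(1))D$.

### 3.3 Theoretical analysis of the discrete problem

Following Tsakiris and Vidal (2017), we measure the uniformity of the data through the vectors
$$\Delta_i(b)=\sum_{\xi\in\mathcal X_i}\operatorname{Sign}(b^\top\xi)\,\xi-c_iN_i\,\widehat{\pi_ib},\qquad 0\le i\le n.$$
Their uniformity parameters are $\epsilon_i=N_i^{-1}\sup_b\|\Delta_i(b)\|$. We use a quantity that allows cancellation between clusters:
$$\mathcal E=\frac1c\,\max_{S\subset\{0,\dots,n\}}\ \sup_{b\in\mathbb S^{D-1}}\Big\|\sum_{i\in S}\Delta_i(b)\Big\|\ \le\ \frac1c\sum_{i}\epsilon_iN_i .$$

**Theorem 5.**

1. *Suppose that*
$$(2-\sigma)\min_{i\in[n]}(N_i+\gamma_i)>4\sqrt2\,\mathcal E. \tag{6}$$
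*Then every global minimizer of (1) equals $\pm b_i$ for some $i$ with $\gamma_i\le\sqrt2\,\mathcal E$. It equals $\pm b_1$ if also $\gamma>\sqrt2\,\mathcal E$.*
2. *For $n\ge2$ and any value of $\sigma$, the unique global minimizer of (1) is $\pm b_1$ if*
$$N_1>\min\Big\{\tau+\sqrt2\,\mathcal E,\ \sqrt{(\alpha+\mathcal E)^2+(\tau+\mathcal E)^2}\Big\}. \tag{7}$$

Since $\tau\le\beta$, the first hypothesis of Theorem 6 of Tsakiris and Vidal (2017) already implies (7). Part 2 therefore contains that theorem, and it needs neither their gap condition nor general position.

Part 1 covers a new regime. Condition (6) follows from $(2-\|G\|)N_n>4\sqrt2\,\mathcal E$, which does not ask any cluster to be larger than another. This condition is also inherited by sub-arrangements, so it can be applied repeatedly. By *sequential DPCP* we mean $n$ rounds of the following step: take any global minimizer of (1) for the current data, and delete the points orthogonal to it.

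**Theorem 6.** *Let the data be uniformly sampled, with $N\ge D$.*

1. *Let $t>0$, and suppose that*
$$(2-\|G\|)\,N_n\ \ge\ C\sqrt{DN}\,\Big(\sqrt{\log(eN/D)}+t\Big). \tag{8}$$
*Then, with probability at least $1-e^{-t^2/2}$, sequential DPCP returns all $n$ normals and the exact clusters $\mathcal X_1,\dots,\mathcal X_n$, in some order.*
2. *In the setting of Theorem 4, suppose that $N_2/(D^2\log D)\to\infty$ and $N_0=O(nN_2)$. Then both conclusions of Theorem 4 about global minimizers hold for (1), with probability tending to one.*

For example, take equal clusters and no outliers, and fix $t$ and $2-\|G\|>0$. Then $O(Dn\log n)$ points per hyperplane suffice in (8). By contrast, imposing the majority condition in every round forces $N_1>2^{n-2}N_n$.

## 4. Proofs

### 4.1 Preliminaries on the continuous problem

For $b\in\mathbb S^{D-1}$ write $x_i=b_i^\top b$ and $y_i=\sin\theta_i=\sqrt{1-x_i^2}$. Let
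$$\phi(x)=1-\sqrt{1-x^2},\qquad F(b)=\sum_{i=1}^nN_i\phi(x_i)=\sum_{i=1}^nN_i-\mathcal J(b).$$
Minimizing $\mathcal J$ is the same as maximizing $F$. From $2\phi=x^2+\phi^2$ and $0\le\phi\le x^2$ we get
$$\tfrac12x^2\le\phi(x)\le\tfrac12x^2(1+x^2), \tag{9}$$
where the first inequality is strict for $x\ne0$.

**Lemma 7.** *Let $b\in\mathbb S^{D-1}$ be different from every $\pm b_i$, and define $v\in\mathbb R^n$ by $v_i=N_ix_i$. Then*
$$\sum_{i=1}^n\frac{N_ix_i^2}{y_i}\big(\mathcal J(b)-\mathcal J(b_i)\big)\ \ge\ \|v\|^2-\tfrac12v^\top Gv .$$

*Proof.* Put $w_i=N_i/y_i$, $z_i=w_ix_i$ and $\lambda=\sum_iw_ix_i^2$. Then $\sum_iw_iy_i^2=\mathcal J(b)$ and $\sum_iw_i=\lambda+\mathcal J(b)$.

We have the identities
$$(y_i+y_j)^2+(x_ix_j)^2=(1+y_iy_j)^2,\qquad \sin^2\theta_{ij}+G_{ij}^2=1 .$$
Hence for all $i,j$,
$$(y_i+y_j)\sin\theta_{ij}+x_ix_jG_{ij}\ \le\ 1+y_iy_j-2y_i^2\,\mathbb 1_{\{i=j\}}. \tag{10}$$
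For $i\ne j$ this is the Cauchy–Schwarz inequality. For $i=j$ both sides equal $x_i^2$.

We multiply (10) by $m_{ij}=w_iw_j(1-y_iy_j)\ge0$. These multipliers satisfy
$$m_{ij}(y_i+y_j)=w_ix_i^2N_j+w_jx_j^2N_i,\qquad m_{ij}x_ix_j=z_iz_j-v_iv_j,$$
$$m_{ij}(1+y_iy_j)=w_iw_j-(w_iy_i^2)(w_jy_j^2),\qquad m_{ii}y_i^2=v_i^2 .$$
Summing over all ordered pairs $(i,j)$ gives
$$2\sum_iw_ix_i^2\mathcal J(b_i)+z^\top Gz-v^\top Gv\ \le\ (\lambda+\mathcal J(b))^2-\mathcal J(b)^2-2\|v\|^2 .$$
The right side equals $\lambda^2+2\lambda\mathcal J(b)-2\|v\|^2$. On the left,
$$z^\top Gz=\Big\|\sum_iz_ib_i\Big\|^2\ge\Big(b^\top\sum_iz_ib_i\Big)^2=\lambda^2 .$$
Cancelling $\lambda^2$ and dividing by $2$ proves the lemma. ∎

### 4.2 Proof of Theorem 1

Both sides of (5) are continuous in $b$. We may therefore assume that $b$ is not a normal and that some $x_i\ne0$, so that $\lambda>0$ in the notation of Lemma 7.

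The matrix with columns $\sqrt{N_i/(N_i+\gamma_i)}\,b_i$ has squared norm $\sigma$. Hence
$$v^\top Gv\le\sigma\sum_i\frac{N_i+\gamma_i}{N_i}v_i^2=\sigma\sum_iw_ix_i^2(N_i+\gamma_i)y_i .$$
Also $\|v\|^2=\sum_iw_ix_i^2N_iy_i$. Substituting these relations and $\mathcal J(b_i)=\mathcal J_0+\gamma_i$ into Lemma 7, we obtain
$$\mathcal J(b)-\mathcal J_0\ge\sum_i\frac{w_ix_i^2}{\lambda}\Big[\gamma_i+N_iy_i-\frac\sigma2(N_i+\gamma_i)y_i\Big].$$
The bracket equals the one in (5), and the coefficients $w_ix_i^2/\lambda$ are nonnegative and sum to one. This proves (5).

If $\sigma<2$, the $i$th bracket is nonnegative and vanishes only when $y_i=0$ and $\gamma_i=0$. So $\mathcal J(b)\ge\mathcal J_0$, with equality exactly at the vectors $\pm b_i$ with $\gamma_i=0$. ∎

### 4.3 Proof of Theorem 2

For part 1, take all weights equal to $1$. By symmetry all $\gamma_i$ vanish, and $\mathcal J_0^2=(n-1)^2(1-\rho^2)$. Let $\bar b$ be the normalization of $\sum_ib_i$. Then $(b_i^\top\bar b)^2=(1+(n-1)\rho)/n<1$ for all $i$. So $\bar b$ is not a normal, and $\mathcal J(\bar b)^2=n(n-1)(1-\rho)$. Therefore
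$$\mathcal J(\bar b)^2-\mathcal J_0^2=(n-1)(1-\rho)(2-\sigma).$$
If $\sigma>2$, then $\bar b$ is better than every normal. If $\sigma=2$, then $\mathcal J(\bar b)=\mathcal J_0$, which is the minimum by (5).

For part 2 we may assume $\omega<1$. Let $F_0=\max_iF(b_i)$, so that $F_0\ge N_1$, and let $M=\sum_iN_ib_ib_i^\top$. Since $\gamma_i=F_0-F(b_i)$,
$$N_i+\gamma_i=F_0-\sum_{j\ne i}N_j(1-\sin\theta_{ij})\ge(1-\omega)F_0 .$$
Hence $(1-\omega)\sigma\le\|M\|/F_0$. By (9), a top unit eigenvector $u$ of $M$ has $F(u)>\|M\|/2$. If some normal is a global minimizer, then $F_0\ge F(u)$, and so $\|M\|/F_0<2$. ∎

### 4.4 Proof of Theorem 3

Let $b\ne\pm b_1$. We must show that $\sum_{i>1}N_i(\sin\theta_{1i}-y_i)\le\tau y_1$.

First write $b_i=x_ib+h_i$, where $\|h_i\|=y_i$. Then
$$\sin\theta_{1i}=\|\pi_1b_i\|\le|x_i|y_1+y_i .$$
As in Lemma 12 of Tsakiris and Vidal (2017),
$$\sum_{i>1}N_i|x_i|\le\Big\|\sum_{i>1}N_i\operatorname{Sign}(x_i)b_i\Big\|\le\beta .$$
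This gives the bound $\beta y_1$.

Next let $V=\operatorname{Span}(b,b_1)$. Write the projection of $b_i$ onto $V$ as $\rho_iu_i$, with $u_i\in V$ a unit vector and $0\le\rho_i\le1$. Let $s$ and $s'$ be the sines of the principal angles from $u_i$ to $b$ and to $b_1$. The triangle inequality for the sine distance gives $|s-s'|\le y_1$. Moreover,
$$y_i^2=1-\rho_i^2+\rho_i^2s^2\ge s^2,\qquad \sin^2\theta_{1i}=1-\rho_i^2+\rho_i^2s'^2\ge s'^2 .$$
So for $i>1$,
$$|\sin\theta_{1i}-y_i|=\frac{\rho_i^2\,|s'-s|\,(s'+s)}{\sin\theta_{1i}+y_i}\le\rho_i^2y_1 .$$
Finally, $\sum_{i>1}N_i\rho_i^2$ is the trace of the compression of $\sum_{i>1}N_ib_ib_i^\top$ to the plane $V$. It is therefore at most $\lambda_1+\lambda_2$. ∎

### 4.5 Proof of Theorem 4

We use three standard facts about a $p\times D$ matrix $A$ with independent standard Gaussian entries.

- (G1) For closed nonempty $K\subset\mathbb S^{D-1}$, we have $\mathbb E\max_{b\in K}\|Ab\|\le\sqrt p+\mathbb E\max_{b\in K}g^\top b$, where $g$ is a standard Gaussian vector (Gordon, 1988).
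- (G2) An $L$-Lipschitz function $h$ of $A$ satisfies $\mathbb Ee^{s(h-\mathbb Eh)}\le e^{s^2L^2/2}$. Hence it exceeds its mean by $u$ with probability at most $e^{-u^2/(2L^2)}$ (Boucheron et al., 2013).
- (G3) If $p/D\to\delta$, then $\|A\|/\sqrt D\to1+\sqrt\delta$ in probability (Geman, 1980).

Scale the weights so that $N_2=1$, and put $r_*=\frac12+\sqrt\delta$. Write $b_j=g_j/\|g_j\|$ with independent standard Gaussian vectors $g_j$. Below, $o(1)$ denotes terms that tend to zero in probability, uniformly in all indices and in $b$. All statements hold with probability tending to one. We first prove two lemmas.

**Lemma 8.** *Let $S_i=\sum_{j\ne i}b_jb_j^\top$ and $\mu=\max_{i\ne j}|G_{ij}|$. Then*
$$\mu=o(1),\qquad \|G\|=(1+\sqrt\delta)^2+o(1),\qquad b_i^\top S_ib_i=\delta+o(1),\qquad \|\pi_iS_ib_i\|=\sqrt\delta+o(1).$$

*Proof.* Gaussian and chi-square tail bounds, with a union bound, give $\|g_j\|^2/D=1+o(1)$ and $\mu=o(1)$. Then (G3) gives the estimate of $\|G\|$.

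It follows that $\|S_i-\tilde S_i\|=o(1)$, where $\tilde S_i=D^{-1}\sum_{j\ne i}g_jg_j^\top$. Given $b_i$, the scalars $g_j^\top b_i$ and the vectors $\pi_ig_j$, for $j\ne i$, are independent Gaussians. So $b_i^\top\tilde S_ib_i$ is distributed as $\chi^2_{n-1}/D$. Likewise $\|\pi_i\tilde S_ib_i\|$ is distributed as $\chi_{n-1}\chi_{D-1}/D$, with independent factors. A fixed deviation of either quantity from its limit has exponentially small probability. A union bound over $i$ finishes the proof. ∎

**Lemma 9.** *Fix an integer $k\ge1$ and $\varepsilon'>0$. For all $T\subset[n]$ with $|T|=k$ and all $b\in\mathbb S^{D-1}$,*
$$\Big(\sum_{j\notin T}x_j^2\Big)^{1/2}\le\sqrt\delta+\operatorname{dist}(b,V_T)+\varepsilon',\qquad\text{where } V_T=\operatorname{Span}(b_i:i\in T).$$

*Proof.* Fix $T$ and $s\in[0,1]$, and condition on $(g_i)_{i\in T}$. The set $K=\{b\in\mathbb S^{D-1}:\operatorname{dist}(b,V_T)\le s\}$ satisfies $\mathbb E\max_{b\in K}g^\top b\le\sqrt k+s\sqrt D$. Let $A$ have rows $g_j^\top$, $j\notin T$. By (G1) and (G2),
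$$\max_{b\in K}\|Ab\|\le\sqrt n+\sqrt k+(s+\varepsilon'/3)\sqrt D,$$
except with probability $e^{-\varepsilon'^2D/18}$. Take a union bound over the at most $n^k$ sets $T$, and over a finite grid of values $s$ that contains $1$ and has mesh at most $\varepsilon'/3$. Then round $\operatorname{dist}(b,V_T)$ up to the grid and divide by $\min_j\|g_j\|=(1+o(1))\sqrt D$. ∎

We now prove the theorem. Since $b_i^\top S_ib_i=\sum_{j\ne i}G_{ij}^2$, Lemma 8 and (9) give
$$F(b_i)=N_i+\delta/2+o(1). \tag{11}$$
A top unit eigenvector $u$ of $\sum_ib_ib_i^\top$ has
$$F(u)\ge\|G\|/2=r_*+\delta/2+o(1).$$
Together with (11), this proves part 2.

For part 1, assume $r>r_*$. Let $\Lambda=(1+\sqrt\delta)^2+1$, so that $\|G\|\le\Lambda$, and let $d(b)=\min_iy_i$. Fix $d_0\in(0,1/(16r\Lambda)]$. If $r>1$, require also that $\sqrt\delta\,d_0\le(r-1)/4$.

*Points near a normal.* Suppose that $y_i\le d_0$. Choose the sign of $b$ so that $x_i>0$, and put $h=b-b_i$. Then $\|\pi_ih\|=y_i$, $b_i^\top h\le0$ and $\|h\|^2\le2y_i^2$.

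For $j\ne i$, both $G_{ij}$ and $x_j$ have absolute value at most $\mu+d_0\le\frac12$, and $\phi''\le2$ on $[-\frac12,\frac12]$. Taylor's theorem gives
$$F(b)-F(b_i)\le-N_iy_i+h^\top\sum_{j\ne i}N_j\phi'(G_{ij})b_j+r\Lambda\|h\|^2 .$$
We have $\phi'(x)=x+O(x^3)$, and $N_j=1$ for $j>1$. So the vector $(N_j\phi'(G_{ij})-G_{ij})_{j\ne i}$ has norm $O(\mu)$, and the sum above differs from $S_ib_i$ by a vector of norm $o(1)$. Also $h^\top S_ib_i\le y_i\|\pi_iS_ib_i\|$, because $b_i^\top h\le0$ and $b_i^\top S_ib_i\ge0$. By Lemma 8,
$$F(b)-F(b_i)\le\big(\sqrt\delta-N_i+2r\Lambda d_0+o(1)\big)y_i\le\big(\sqrt\delta+\tfrac14-N_i\big)y_i .$$
If $N_i=r$, this gives $F(b)\le F(b_i)-y_i/4$. If $N_i=1<r$, then (11) and the choice of $d_0$ give $F(b)\le F(b_1)-(r-1)/2$.

*Points far from all normals.* Let $\varepsilon=(r-r_*)d_0/4$. Given $b$, let $T$ consist of the index $1$ and the $k-1$ other indices with the largest $|x_j|$. Put $s=\operatorname{dist}(b,V_T)$. Since $\sum_jx_j^2\le\Lambda$, we have $x_j^2\le\Lambda/k$ for $j\notin T$. Choose $k$ large and $\varepsilon'$ small, depending only on $\varepsilon$ and $\delta$. Then (9) and Lemma 9 give
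$$\sum_{j\notin T}N_j\phi(x_j)\le\tfrac12\Big(1+\frac\Lambda k\Big)(\sqrt\delta+s+\varepsilon')^2\le\frac\delta2+r_*s+\frac\varepsilon2 . \tag{12}$$

The Gram matrix of $(b_i)_{i\in T}$ is within $k\mu=o(1)$ of the identity. So $V_T$ has an orthonormal basis $(u_i)_{i\in T}$ with $\|u_i-b_i\|=o(1)$. Put $a_i=u_i^\top b$ and $y=\min_{i\in T}\sqrt{1-a_i^2}$. Then $\sum_{i\in T}a_i^2=1-s^2$, $y\ge s$ and $y\ge d(b)-o(1)$. The function $\phi(a)=a^2/(1+\sqrt{1-a^2})$ is uniformly continuous on $[-1,1]$, so
$$\sum_{i\in T}N_i\phi(x_i)\le r\,\frac{1-s^2}{1+y}+o(1)=r-rq+o(1),\qquad\text{where } q=\frac{y+s^2}{1+y}. \tag{13}$$
Here $q\ge y/2$, and $q-s=(y-s)(1-s)/(1+y)\ge0$. Adding (12) and (13) and using (11), we obtain
$$F(b)\le F(b_1)-(r-r_*)q+\frac\varepsilon2+o(1)\le F(b_1)-\frac{r-r_*}2\,d(b)+\varepsilon .$$
If $d(b)\ge d_0$, it follows that $F(b)\le F(b_1)-\varepsilon$.

Since $\sin\theta_1\le1$, these cases prove part 1. We take $\kappa$ to be the smallest of $\frac14$, $\varepsilon$ and, when $r>1$, $(r-1)/2$. ∎

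### 4.6 Proof of Theorem 5

For $b\in\mathbb R^D$ define
$$f(b)=c^{-1}\|\mathcal X^\top b\|_1,\qquad R(b)=f(b)-c^{-1}\sum_{i=0}^nc_iN_i\|\pi_ib\| .$$
On the sphere, $f=\mathcal J+R+c_0N_0/c$. The function $R$ is even and Lipschitz, and its gradient equals $c^{-1}\sum_{i=0}^n\Delta_i(\widehat b)$ almost everywhere. So it is $\mathcal E$-Lipschitz. For unit vectors $b,b'$ at principal angle $\theta$, this gives
$$|R(b)-R(b')|\le2\mathcal E\sin\frac\theta2=\frac{\mathcal E\sin\theta}{\cos(\theta/2)}\le\sqrt2\,\mathcal E\sin\theta . \tag{14}$$

For part 1, let $b$ be a global minimizer of (1). Let $i$ attain the minimum in (5), and choose $k$ with $\gamma_k=0$. Then (5) reads
$$\mathcal J(b)\ge(1-y_i)\mathcal J(b_i)+y_i\mathcal J(b_k)+\Big(1-\frac\sigma2\Big)(N_i+\gamma_i)y_i .$$
By (14), $|R(b)-R(b_i)|\le\sqrt2\,\mathcal Ey_i$ and $|R(b)-R(b_k)|\le\sqrt2\,\mathcal E$. Since $b$ is optimal,
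$$0\ge f(b)-(1-y_i)f(b_i)-y_if(b_k)\ge y_i\Big[\Big(1-\frac\sigma2\Big)(N_i+\gamma_i)-2\sqrt2\,\mathcal E\Big].$$
The bracket is positive by (6), so $y_i=0$ and $b=\pm b_i$. Now $f(b_i)\le f(b_k)$ and (14) give $\gamma_i\le\sqrt2\,\mathcal E$. If $\gamma>\sqrt2\,\mathcal E$, then $\gamma_j\ge\gamma$ for all $j>1$, which forces $i=1$.

For part 2, let $b\ne\pm b_1$. Put $p=\cos(\theta_1/2)$, $q=\sin(\theta_1/2)$ and $m=\min\{\tau,\alpha/y_1\}\ge0$. By Theorem 3 and (4), $\mathcal J(b)-\mathcal J(b_1)\ge(N_1-m)y_1$. Then (14) gives
$$f(b)-f(b_1)\ge(N_1-m-\mathcal E/p)\,y_1 .$$
Clearly $m+\mathcal E/p\le\tau+\sqrt2\,\mathcal E$. Since $q\le y_1$ and $q\le p$, we also have
$$m=p^2m+q^2m\le p\tau+q\alpha,\qquad \frac1p=p+\frac{q^2}p\le p+q .$$
Hence
$$m+\mathcal E/p\le p(\tau+\mathcal E)+q(\alpha+\mathcal E)\le\sqrt{(\alpha+\mathcal E)^2+(\tau+\mathcal E)^2}.$$
So (7) implies $f(b)>f(b_1)$. ∎

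### 4.7 Proof of Theorem 6

The following estimate uses standard empirical process tools, in the spirit of Zhu et al. (2018).

**Lemma 10.** *For uniformly sampled data with $N\ge D$, with probability at least $1-e^{-t^2/2}$,*
$$\mathcal E\le C\sqrt{DN}\,\Big(\sqrt{\log(eN/D)+n/D}+t\Big).$$

*Proof.* Let $\xi_1,\dots,\xi_N$ be the points, with $\xi_j\in\mathcal X_{i(j)}$. Rotational symmetry gives $\mathbb E[\operatorname{Sign}(b^\top\xi_j)\xi_j]=c_{i(j)}\widehat{\pi_{i(j)}b}$. Thus $Z=c\,\mathcal E$ is a supremum of norms of sums of independent centered vectors. Changing one point changes $Z$ by at most $2$. By the bounded differences inequality (Boucheron et al., 2013), $Z\le\mathbb EZ+t\sqrt N$ with probability at least $1-e^{-t^2/2}$.

Gaussian symmetrization (Ledoux and Talagrand, 1991) gives
$$\mathbb EZ\le\sqrt{2\pi}\ \mathbb E\max_{s\in\Sigma}\|\mathcal X\operatorname{diag}(s)g\| .$$
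Here $g\in\mathbb R^N$ is an independent standard Gaussian vector, and $\Sigma$ is the set of vectors $(\mathbb 1_{\{i(j)\in S\}}\operatorname{Sign}(b^\top\xi_j))_j$ as $S$ and $b$ vary.

An arrangement of $N$ hyperplanes in $\mathbb R^D$ has at most $\sum_{k\le D}2^k\binom Nk\le(2eN/D)^D$ faces. So $|\Sigma|\le K:=2^{n+1}(2eN/D)^D$. Given $\mathcal X$, each norm in the maximum has mean at most $\sqrt N$ and is $\|\mathcal X\|$-Lipschitz in $g$. By (G2) and the maximal inequality for sub-Gaussian variables,
$$\mathbb EZ\le\sqrt{2\pi}\,\Big(\sqrt N+\sqrt{2\log K}\ \mathbb E\|\mathcal X\|\Big).$$

To bound $\mathbb E\|\mathcal X\|$, write $\xi_j=\widehat{\pi_{i(j)}g_j}$ with independent standard Gaussian $g_j\in\mathbb R^D$. Then $\mathbb E[g_j\mid\mathcal X]=m_j\xi_j$, where $m_j\ge\mathbb E\chi_{D-1}\ge\sqrt{D-2}$. Jensen's inequality and (G1) give
$$\mathbb E\|\mathcal X\|\le\frac{\sqrt N+\sqrt D}{\sqrt{D-2}}\le C\sqrt{N/D}.$$
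Finally, $c=\sqrt{2/\pi}\,/\,\mathbb E\chi_{D-1}\ge\sqrt{2/(\pi D)}$. Combining these bounds proves the lemma. ∎

For part 1, (8) implies $\|G\|<2$, and so $n=\operatorname{Trace}G\le D\|G\|<2D$. If the constant in (8) is large enough, Lemma 10 gives
$$(2-\|G\|)N_n>4\sqrt2\,\mathcal E \tag{15}$$
with the stated probability. By Theorem 5, the first round returns some $\pm b_i$. Almost surely $\mathcal X\cap\mathcal H_i=\mathcal X_i$ for every $i\in[n]$, so exactly this cluster is deleted. Deleting a cluster cannot increase $\|G\|$ or $\mathcal E$, and cannot decrease the smallest cluster size. So (15) holds for the remaining data, and the claim follows by induction.

For part 2, condition on the normals and apply Lemma 10 with $t=\sqrt{\log D}$. Since $N=O(DN_2)$, we get
$$\mathcal E=O\big(D\sqrt{N_2\log N_2}\big)=o(N_2).$$
Thus $\sqrt2\,\mathcal E\le\kappa N_2/2$ with probability tending to one. By (14), the comparisons in Theorem 4 then hold for $f$ in place of $\mathcal J$, with $\kappa/2$ in place of $\kappa$. ∎

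## 5. Conclusions

DPCP does not need a dominant hyperplane. If the Gram matrix of the normals has norm below $2$ and the points are sufficiently well distributed, then its global minimizers are normals, and sequential DPCP recovers the whole arrangement. The constant $2$ cannot be increased. For random arrangements, the exact threshold on the weight ratio is $\frac12+\sqrt{n/D}$ in the limit. Two questions remain open here: whether an efficient algorithm provably reaches these minimizers under the same condition, and whether the sample size in (8) is optimal.

## References

- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- T. Ding, Z. Zhu, M. C. Tsakiris, R. Vidal and D. P. Robinson. Dual principal component pursuit for learning a union of hyperplanes: theory and algorithms. *AISTATS*, PMLR 130:2944–2952, 2021.
- S. Geman. A limit theorem for the norm of random matrices. *Annals of Probability*, 8:252–261, 1980.
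- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, 84–106, 1988.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- G. Lerman and T. Zhang. $\ell_p$-recovery of the most significant subspace among multiple subspaces with outliers. *Constructive Approximation*, 40:329–385, 2014.
- N. Mankovich, E. King, C. Peterson and M. Kirby. The flag median and FlagIRLS. arXiv:2203.04437, 2022.
- H. Späth and G. A. Watson. On orthogonal linear $\ell_1$ approximation. *Numerische Mathematik*, 51:531–543, 1987.
- M. C. Tsakiris and R. Vidal. Hyperplane clustering via dual principal component pursuit. arXiv:1706.01604, 2017. Theorem and lemma numbers refer to the arXiv version.
- M. C. Tsakiris and R. Vidal. Dual principal component pursuit. *Journal of Machine Learning Research*, 19, 2018.
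- M. C. Tsakiris and S. Xu. The Fermat–Torricelli problem in the projective plane. arXiv:2109.10216, 2021.
- Z. Zhu, Y. Wang, D. P. Robinson, D. Q. Naiman, R. Vidal and M. C. Tsakiris. Dual principal component pursuit: probability analysis and efficient algorithms. arXiv:1812.09924, 2018.
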